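# Noise-Tolerant Learning from Convex Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Many noise-free learning algorithms search a convex set $K$ of real functions for one that has margin 1 on every example. We show that any such set also yields a polynomial time, noise-tolerant algorithm, provided that linear functionals can be maximized over it. From $m$ examples with classification noise of rate $\eta$, the algorithm produces an improper hypothesis of expected error $\tilde O(\rho/(1-2\eta))$. Here $\rho$ is the Rademacher complexity of only those members of $K$ whose mean square on the sample is at most 1. When $K$ is symmetric, this bound is independent of the range of the functions in $K$. Otherwise it is multiplied by the cube of the logarithm of that range. A corresponding bound holds, in expectation, for the error in excess of $\eta$ under Massart noise.

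For a constant noise rate, it follows that the following classes are learnable in polynomial time under every distribution:

- conjunctions of $k$ literals over $d$ variables, from $\tilde O(k\log d/\varepsilon^2)$ examples;
- signs of $d\times d$ matrices with margin 1 and trace norm $W$, from $\tilde O(W\sqrt d/\varepsilon^2)$ examples;
- halfspaces in $d$ dimensions, with no margin assumption, from $\tilde O(d/\varepsilon^2)$ examples.

Finally, we show that for polynomial time learners which access $K$ only through its optimization oracle, the dependence on $\rho$ is optimal in the worst case up to logarithmic factors.

## 1 Introduction

The statistical query model of Kearns [22] lets one design a learning algorithm without regard to noise and then obtain noise tolerance by simulation. Aslam and Decatur [3] asked that this convenience not be paid for in examples. Their relative error statistical queries achieve a roughly optimal dependence on the accuracy $\varepsilon$, both without noise and with malicious errors.

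Under classification noise [2], two losses remain. For conjunctions over $d$ variables their simulation uses about $d^2/\varepsilon^2$ examples, where $d/\varepsilon$ suffice in principle. There is now evidence, in the case of halfspaces, that efficient algorithms cannot avoid the second factor of $1/\varepsilon$ [13]. This paper concerns the other loss, which is in the size of the class. Without noise it can be removed by Occam's razor or by boosting, as noted in [3]. With noise there is no consistent hypothesis to look for, and the Occam argument does not apply.

We remove this loss for a broad family of problems by changing the language in which algorithms are specified. A *convex specification* is a convex set $K$ of real functions, one of which agrees in sign with the target and has absolute value at least 1. Without noise, learning is then a convex feasibility problem. Halfspaces, kernel classifiers, sparse conjunctions and matrices of small trace norm can all be described this way.

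The difficulty is that the function representing the target may be far larger than 1 on some examples. A convex loss responds to such values at least linearly, so the noise on a few large examples can hide all the others. Minimizing a single convex potential can indeed fail under classification noise [24].

Earlier work overcomes this for particular sets $K$. Halfspaces were learned with classification noise by Blum, Frieze, Kannan and Vempala [6]. Diakonikolas, Gouleakis and Tzamos [14] reached error $\eta+\varepsilon$ under the more general Massart noise, and the sample size was later made $\mathrm{poly}(d/\varepsilon)$ regardless of bit complexity [15]. With Euclidean margin $\gamma$, a sample of size $\tilde O(1/(\gamma\varepsilon)^2)$ suffices [13, 10, 16].¹ Both [10] and [16] ask for a bound nearly linear in $d$ when there is no margin.

We give one algorithm for every convex specification over which linear functionals can be maximized. Its error is governed by the complexity of the members of $K$ *of unit size*, however large the target's representative may be. For symmetric $K$ the range of the functions does not enter the sample size, and for general $K$ it enters only through its logarithm.

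The nearly linear bound for halfspaces is one special case. In other cases neither the dimension nor the margin gives the right answer. For conjunctions of $k$ literals a margin argument costs $k^2\log d$, whereas we obtain $k\log d$, as Winnow [23] does without noise. For $d\times d$ matrices of trace norm $O(d)$, both dimension and margin cost $d^2$, whereas we obtain $d^{3/2}$. We also prove a matching lower bound for learners that treat $K$ as a black box.

The proof has three parts.

1. We prove a uniform convergence theorem with relative error for convex classes. It uses hypercontractivity much as the theory of subspaces of $L_1$ does (compare [27]).
2. We show that one pass over fresh labels can predict a constant fraction of either the points or the total magnitude of the target. The pass uses Cover's forecaster [12, 8] and the inverse margin weights of [10, 16]. Predicting the confident points first goes back to [6, 14].
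3. For symmetric $K$, all very large values are explained by a subspace of low dimension, and we handle that subspace with a single set of labels. Here we combine the reweighting of Cohen *et al.* [11] with graded thresholds as in [21]. We also use three ideas from differential privacy: tree-structured release [18, 9], per-example accounting [19], and the fact that privacy prevents overfitting [17].

¹ The notation $\tilde O$ hides factors polylogarithmic in the sample size.

## 2 Background

### 2.1 Learning with Noisy Labels

An unknown target $f:X\to\{-1,1\}$ labels examples drawn from an unknown distribution $D$. Under *Massart noise* with bound $\eta<1/2$, the observed label $y$ is $-f(x)$ with an unknown probability $\eta(x)\le\eta$, and is $f(x)$ otherwise. *Classification noise* is the case $\eta(x)=\eta$. We write $\beta=1-2\eta$ and $\bar y(x)=\mathbf E[y\mid x]$, so that $\bar y(x)f(x)\ge\beta$.

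The *error* of a hypothesis $h$ is $\Pr[h(x)\ne f(x)]$, and its *noisy error* is $\Pr[h(x)\neq y]$. Under classification noise, the noisy error equals $\eta+\beta\cdot error(h)$.

### 2.2 Notation and Tools

Samples are multisets, and repeated points count as distinct coordinates. The vector $\xi$ always consists of independent uniform signs. We assume that $m$ exceeds a suitable absolute constant.

For a compact convex set $A$, let $\Phi_A(a)=\max_{v\in A}\langle a,v\rangle$. If $A$ and $A'$ both contain $0$, and $A'$ contains it in its interior, then convex duality gives

$$\Phi_{A\cap A'}(a)=\min_{a'}\big(\Phi_A(a-a')+\Phi_{A'}(a')\big).\tag{1}$$

Besides standard probabilistic inequalities, we use the following results.

**Hypercontractivity [7].** For $g:\{-1,1\}^n\to\mathbb R$ and $\sigma\in[0,1]$, let $g^\sigma(\xi)$ be the expectation of $g$ when each sign of $\xi$ is flipped independently with probability $(1-\sigma)/2$. Then $\|g^\sigma\|_2\le\|g\|_{1+\sigma^2}$ and $\mathbf E[\xi_ig^\sigma]=\sigma\mathbf E[\xi_ig]$.

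**Convex minimization [20].** A convex function that can be evaluated to any precision can be minimized to any precision over an explicit full-dimensional polytope, in oracle polynomial time.

**Hypothesis testing [3, Theorem 8].** Suppose the classification noise rate is at most $\eta_b$, and one of $Q$ hypotheses has error at most $\varepsilon/2$. Then with probability $1-\delta$, the best of them on $O(\log(Q/\delta)/(\varepsilon(1-2\eta_b)^2))$ fresh examples has error at most $\varepsilon$.

**Entropy [25].** A class of functions bounded by 1 has $L_2$ covering number at most $(2/t)^{C\,\mathrm{fat}(ct)}$ at scale $t<1$, under any probability measure. Here $\mathrm{fat}$ is the fat-shattering dimension, and $c,C$ are absolute constants.

## 3 Convex Specifications

### 3.1 The Model

A *convex specification* is a convex set $K$ of functions $X\to[-2^b,2^b]$ that contains $0$. It *specifies* the pair $(f,D)$ if some $v^*\in K$ satisfies $f(x)v^*(x)\ge1$ for $D$-almost every $x$. It is *symmetric* if $K=-K$.

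For a sample $S$, let $K_S\subseteq\mathbb R^S$ be the closure of the set of restrictions of $K$ to $S$. The *oracle* for $K$ receives $S$, a rational vector $a$ and a precision $2^{-j}$. It returns a rational vector within $2^{-j}$ of $K_S$ whose inner product with $a$ is at least $\Phi_{K_S}(a)-2^{-j}$.

A number $\rho\ge m^{-1/2}$ is a *rate* for $K$ at size $m$ if every sample $S$ of at most $m$ points satisfies

$$\mathbf E\max\Big\{\sum_{i\in S}\xi_iv_i\ :\ v\in K_S,\ \sum_{i\in S}v_i^2\le m\Big\}\le\rho m .$$

This is a local Rademacher complexity [5] at radius 1. Note that $v^*$ itself need not satisfy the constraint.

**Theorem 1** *There is an algorithm with the following property. It is given $m$, $\eta$, $b$, the oracle for a convex specification $K$, a rate $\rho$ for $K$ at size $m$, and $m-1$ examples of a pair specified by $K$, with Massart noise bounded by $\eta$. It outputs a randomized hypothesis whose expected noisy error is at most*

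$$\eta+O\big(\rho\,(b+\log m)^3\log^3m\big).$$

*If $K$ is known to be symmetric, the expected noisy error is at most*

$$\eta+O(\rho\log^6m).$$

*The hypothesis is constructed and evaluated in oracle time $\mathrm{poly}(m,b)$.*

### 3.2 A Natural Example

Let $x_1,\dots,x_{2d}\in\{0,1\}$ be the literals over $d$ variables. A $\theta$-of-$k$ function is true when at least $\theta$ of $k$ chosen literals are true, where $1\le\theta\le k$. These functions are specified, under every distribution, by

$$K=\Big\{2\sum_{j\ge1}w_jx_j-(2\theta-1)w_0\ :\ w\ge0,\ w_0\le1,\ \sum_{j\ge1}w_j\le k\Big\}.$$

Here $b=\lceil\log_2 2k\rceil$, and the oracle only has to find the best literal and the best $w_0$. Conjunctions of $k$ literals are specified by $-K$ with $\theta=1$.

**Lemma 1** *This specification has rate $O(\sqrt{k\theta\log(2d)/m})$.*

**Proof:** Let literal $j$ be true on $m_j$ points of $S$. If $\sum_i v_i^2\le m$, then $\sum_i v_i\le m$, and so $\sum_j w_jm_j\le\theta m$. By Cauchy–Schwarz, $\sum_j w_j\sqrt{m_j}\le\sqrt{k\theta m}$. Therefore

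$$\sum_i\xi_iv_i\le2\sqrt{k\theta m}\,\max_{j:\,m_j>0}\frac{|\sum_i\xi_ix_{ij}|}{\sqrt{m_j}}+2\theta\Big|\sum_i\xi_i\Big|.$$

The maximum has expectation $O(\sqrt{\log 2d})$. The last term has expectation at most $2\sqrt{k\theta m}$. □

The Rademacher complexity of all of $K$ can be of order $k\sqrt{\log d/m}$. For conjunctions, the restriction to functions of unit size is thus what turns $k^2$ into $k$.

## 4 Uniform Convergence with Relative Error

A rate controls functions of small mean square. We need to control functions of small mean absolute value, and these may have tall spikes. The next theorem shows that it is enough to ignore a few points, chosen without looking at any labels.

**Theorem 2** *Let $S$ have $n\le m$ points, let $0<\alpha<1$, and let $L=\{v\in K_S:\|v\|_1\le n\}$. There is $S'\subseteq S$ with $|S\setminus S'|\le2\alpha n$ such that*

$$\mathbf E\max_{v\in L}\sum_{i\in S'}\xi_iv_i=O\big(\rho m\sqrt{\log m}/\alpha\big).\tag{2}$$

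*In oracle time $\mathrm{poly}(m,b,1/\alpha)$ one can find a set that always has this size and satisfies (2) with probability $1-m^{-2}$.*

Any $v\in K_S$ can be scaled down into $L$. So the theorem bounds the fluctuation of $v$ on $S'$ relative to $\|v\|_1$, once $\|v\|_1$ passes the threshold $n$. This is the form of the $(\mu,\theta)$ guarantees of [3].

**Proof:** Let $\mathcal C=\{c\in[0,1]^S:\sum_i(1-c_i)\le\alpha n\}$ and $F(c)=\mathbf E\,\Phi_L((c_i\xi_i)_i)$. Then $F(c)$ is the maximum of $\sum_ic_i\mathbf E[\xi_iv_i(\xi)]$ over all maps $v:\{-1,1\}^S\to L$. By the minimax theorem, there is one such map with

$$\min_{c\in\mathcal C}F(c)=\min_{c\in\mathcal C}\sum_ic_i\,\mathbf E[\xi_iv_i(\xi)].$$

Let $I=\{i:\mathbf E|v_i|\le1/\alpha\}$. Since $\sum_i\mathbf E|v_i|\le n$, the indicator of $I$ lies in $\mathcal C$.

Put $\sigma^2=1/\ln m$. Since $|v_i|\le m$, each $i\in I$ has $\mathbf E|v_i|^{1+\sigma^2}\le e/\alpha$. Hypercontractivity then gives $\|v_i^\sigma\|_2\le e/\alpha$. Moreover $v^\sigma(\xi)\in L$ for every $\xi$, because $L$ is convex.

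Let $Z(\xi)$ be the maximum in the definition of a rate, taken for the sample $I$. The Efron–Stein inequality gives $\mathrm{Var}\,Z\le4m$, so $\mathbf EZ^2\le5\rho^2m^2$. Scaling $v^\sigma(\xi)$ down if necessary, we have

$$\sum_{i\in I}\xi_iv_i^\sigma(\xi)\le Z(\xi)\Big(1+\frac1m\sum_{i\in I}v_i^\sigma(\xi)^2\Big)^{1/2}.$$

By Cauchy–Schwarz,

$$\min_{\mathcal C}F\le\sum_{i\in I}\mathbf E[\xi_iv_i]=\frac1\sigma\sum_{i\in I}\mathbf E[\xi_iv_i^\sigma]\le\frac{\sqrt5\,\rho m}{\sigma}\sqrt{1+e^2/\alpha^2}.$$

Take $c\in\mathcal C$ within $O(1)$ of the minimum, and let $S'=\{i:c_i\ge1/2\}$. This omits at most $2\alpha n$ points. The function $F$ is convex and even in each coordinate, and hence nondecreasing in each $|c_i|$. So the left side of (2) is at most $F(2c)=2F(c)$.

It remains to find $c$. By (1), $\Phi_L(a)$ is the minimum of $\Phi_{K_S}(a-a')+n\|a'\|_\infty$ over $\|a'\|_\infty\le\|a\|_\infty$, so it can be computed by convex minimization. For each $\xi$, the function $c\mapsto\Phi_L((c_i\xi_i)_i)$ takes values in $[0,n]$ and is $n$-Lipschitz in the maximum norm. By Hoeffding's inequality on a grid, its average over $\mathrm{poly}(m)$ random $\xi$ is uniformly within 1 of $F$, with probability $1-m^{-2}$. We minimize this convex average over $\mathcal C$. □

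## 5 Simulating Convex Specifications in the Presence of Noise

### 5.1 Predicting the Labels of a Pool

The hypothesis stores the $m-1$ examples. To classify a new point, it inserts the point at a uniformly random position among them and runs the procedure of Figure 1 on the resulting *pool*. Until Section 5.4 we fix the pool and treat all $m$ labels as available. These labels are independent, and their means satisfy $\bar y_iv_i^*\ge\beta|v_i^*|$.

```
1. Predict-Pool:
2.    repeat P times
3.       S := the set of open points
4.       if K is symmetric then S := Peel(S)
5.       repeat T times: S := Shrink(S)
6.    guess the labels of the points that are still open
```
Figure 1: The prediction procedure

Let $b'=7\log_2m$ if $K$ is symmetric, and $b'=b+\log_2m$ otherwise. Let $T=O(b')$ be the least integer with $2^{b'/2}(49/50)^T\le1/8$. Set

$$P=\lceil16\ln m\rceil,\qquad N=P(T+1),\qquad p=\frac1{2N},\qquad\alpha=\frac1{16T},\qquad\Lambda=\frac{C\rho m\log m}{\alpha p},$$

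where $C$ is a large constant.

Lines 4 and 5 make $N$ *calls* in all, counting those that have nothing to do. Each call draws fresh independent bits $\omega_1,\dots,\omega_m$, each equal to 1 with probability $p$. It sees the labels only through

$$z_i=\omega_iy_i/p.$$

A point with $\omega_i=1$ is *spent* at the end of the call and is removed from $S$. A point is *open* if it has been neither spent nor predicted. Calls work only on open points. Given the history, the pairs $(\omega_i,y_i)$ of the open points are therefore independent, and $\mathbf Ez_i=\bar y_i$. All statements about a call are conditional on the history.

If point $i$ receives the prediction $\pi_i\in\{-1,1\}$, its *excess* is $\beta-\bar y_i\pi_i$. The *cost* of a call is the total excess of the points that it predicts and does not spend. To *guess* is to predict by a fair coin, which has expected excess $\beta$.

### 5.2 Shrinking the Target

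Let $S$, $n$, $L$ and $S'$ be as in Theorem 2, and let $G=2/p$. Write $\mathcal R$ for the left side of (2). The following is the forecaster of [12, 8].

**Lemma 2** *Suppose numbers $g_i\in[-G,G]$, for $i\in S'$, are revealed in order. In oracle polynomial time one can compute a number $u_i$ before each $g_i$ is revealed, so that with probability $1-m^{-3}$,*

$$\sum_{i\in S'}g_iv_i\le\sum_{i\in S'}g_iu_i+G(\mathcal R+1)\qquad\text{for all }v\in L.$$

*Each $g_i$ may depend on $u_1,\dots,u_i$.*

**Proof:** Number the points of $S'$ from 1. Let

$$\Psi_i(g_1,\dots,g_i)=\mathbf E\,\Phi_L(g_1,\dots,g_i,G\xi_{i+1},G\xi_{i+2},\dots),$$

with zeros outside $S'$. Let $\tilde u_i=(\Psi_i(\dots,G)-\Psi_i(\dots,-G))/(2G)$. Convexity in $g_i$ gives $\Psi_i\le\Psi_{i-1}+g_i\tilde u_i$. Summing over $i$ gives $\Phi_L(g)\le G\mathcal R+\sum_i g_i\tilde u_i$. We take $u_i$ to be an estimate of $\tilde u_i$ within $1/m$, obtained by sampling $\xi$. □

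The call Shrink$(S)$ proceeds as follows.

1. If $\beta n<4\Lambda$, guess all of $S$ and return the empty set.
2. Compute $S'$ by Theorem 2. The points of $S\setminus S'$ are *set aside*.
3. Let $J$ be the largest integer with $\beta2^{-J}\ge4\Lambda/n$, and let $\Delta_j=\beta2^{j-J}$. For each $j=0,\dots,J$, run the forecaster with
$$s_i=\frac{u_i}{1+|u_i|},\qquad g_i=(1-|s_i|)\big(z_i-(\beta-\Delta_j)\,\mathrm{sgn}\,u_i\big).$$
Record $B_j=\sum_{i\in S'}(z_is_i-\beta|s_i|)$. *Rule $j$* predicts $\mathrm{sgn}\,s_i$ at each $i\in S'$ independently with probability $|s_i|$.
4. *Rule $J+1$* guesses all of $S'$. Put $B_{J+1}=-2\beta n$.
5. Let $j$ be least with $B_j\le\Delta_jn/4$. If $j=0$, apply rule 0. Otherwise apply rule $j$ with probability $1/11$ and rule $j-1$ with probability $10/11$.
6. Return the points of $S'$ that are still open.

A larger $\Delta_j$ makes a rule bolder and less accurate. Step 5 uses the surplus accuracy of one rule to pay for the next. We measure progress by

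$$\Pi(S)=\Big(|S|\sum_{i\in S}|v_i^*|\Big)^{1/2}\ \ge\ |S|.$$

**Lemma 3** *Shrink$(S)$ has expected cost $O(\Lambda)$ and sets aside at most $2\alpha|S|$ points. The set $S^+$ that it returns satisfies $\mathbf E\,\Pi(S^+)\le\frac{49}{50}\Pi(S)$.*

**Proof:** The claims are clear if Step 1 applies, so assume that it does not. Let $v=nv_S^*/\|v_S^*\|_1$. Since every $|v_i^*|\ge1$ and $0\in K$, we have $v\in L$. Khintchine's inequality gives $\|v_{S'}\|_2\le3\mathcal R$.

In each run, $s_i$ depends only on the earlier values of $z$ and on independent coins. Hence the two sums

$$\sum_{i\in S'}(1-|s_i|)v_i(z_i-\bar y_i),\qquad\sum_{i\in S'}\Big[(1-\omega_i)(\beta|s_i|-\bar y_is_i)+(1-p)(z_is_i-\beta|s_i|)\Big]$$

are martingales. Their increments are $O(|v_i|/p)$ and $O(1/p)$ respectively.

With probability $1-3m^{-2}$, the bound (2) holds, Lemma 2 holds for every run, and by Azuma's inequality both sums are at most $\Lambda/2$ in absolute value for every run. On this event we also have $G(\mathcal R+1)\le\Lambda/2$. Its complement adds only $O(1)$ to the expected cost, so we work on this event.

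Fix a run $j\le J$, and let

$$A_j=\sum_{i\in S'}(1-|s_i|)(1+|v_i|).$$

Since $0\le\beta-\Delta_j$, we have $v_i(\bar y_i-(\beta-\Delta_j)\,\mathrm{sgn}\,u_i)\ge\Delta_j|v_i|$. By the first martingale,

$$\sum_i g_iv_i\ge\Delta_j\sum_i(1-|s_i|)|v_i|-\Lambda/2.$$

On the other hand, $\sum_i g_iu_i=B_j+\Delta_j\sum_i|s_i|$. Lemma 2 now gives

$$\Delta_jA_j\le\Lambda+B_j+\Delta_jn.\tag{3}$$

Recall that $\Lambda\le\Delta_jn/4$. So (3) has two consequences:

- $B_j\ge-\frac54\Delta_jn$ always;
- $A_j\le\frac32n$ whenever $B_j\le\Delta_jn/4$.

Both remain true for $j=J+1$ if we put $A_{J+1}=0$.

*Cost.* By the second martingale, the cost of rule $j\le J$, averaged over its own coins, is at most $-(1-p)B_j+\Lambda$. Rule $J+1$ costs at most $\beta n$ on average, so it obeys the same bound. If Step 5 finds $j=0$, then $-B_0\le10\Lambda$, because $\Delta_0<8\Lambda/n$. If it finds $j\ge1$, then $B_{j-1}>\Delta_jn/8$, and so $\frac{10}{11}B_{j-1}+\frac1{11}B_j\ge0$. In either case the expected cost is $O(\Lambda)$.

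*Progress.* By the inequality of arithmetic and geometric means,

$$\frac{\Pi(S^+)}{\Pi(S)}\le\frac1{2n}\sum_{i\in S^+}(1+|v_i|).$$

Under the rule $j$ found in Step 5, the right side has expectation at most $A_j/(2n)\le3/4$. That rule is applied with probability at least $1/11$, and the ratio never exceeds 1. The expected ratio is therefore at most $1-(1-3m^{-2})/44\le49/50$. □

### 5.3 Removing the Dependence on the Range

About $b$ calls of Shrink exhaust $S$, but each of them spends labels. For symmetric $K$ we now reduce the range to $m^7$ in a single call. Lemmas 4, 5 and 6 are proved in the appendix.

**Lemma 4** *Let $K$ be symmetric and $|S|=n\le m$. In oracle time $\mathrm{poly}(m,b)$ one can find $a_1,\dots,a_n\in\mathbb Q^r$, with $1\le r\le4\rho^2m$, such that:*

1. *any $r$ of these vectors are linearly independent;*
2. *for each $v\in K_S$ there is $w\in\mathbb R^r$ with $|v_i-\langle w,a_i\rangle|\le m^4$ for all $i$.*

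The call Peel$(S)$ computes these vectors and sets

$$\ell=\lceil\log_2m\rceil,\qquad\lambda=\frac{16r}n,\qquad\gamma=\frac{1296\,r\ell^2}n,\qquad\kappa=\frac{\sqrt{\gamma\ln m}}p,\qquad\Delta=C'\kappa,$$

where $C'$ is a large constant. Since $\sqrt{rn}\le2\rho m$ and $1/\alpha\ge\log m$, we have $\kappa n=O(\Lambda)$. If $\Delta\ge\beta$, the call guesses all of $S$ and returns the empty set.

Otherwise $\kappa<1$ and $n>1296r$. The call then performs steps $t=0,\dots,\lfloor n/4\rfloor-1$, each of which deletes one point or halts. Points not yet deleted are *live*. For $t>0$, the *parent* $t^-$ is $t$ with its lowest nonzero bit cleared. The *depth* of $t$ is its number of nonzero bits. Step $t$ has three parts.

**Weights.** For weights $c$, let $A$ be the matrix with rows $c_ia_i^\top$. The *leverage* of point $i$ is $\tau_i=c_i^2a_i^\top(A^\top A)^{-1}a_i$. To form $c^t$, start from $c^{t^-}$, or from all ones if $t=0$, and give the deleted points weight 0. Then, while some leverage exceeds $(1+\mathrm{depth}(t)/\ell)\lambda$, multiply that point's weight by $1-1/(8\ell)$. Let $A_t$ be the resulting matrix and $H_t=(A_t^\top A_t)^{-1}A_t^\top$.

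**Release.** Draw a standard Gaussian vector $\zeta_t\in\mathbb R^n$ and compute²

$$Y_t=A_t(H_t-H_{t^-})z+\zeta_t,\qquad\hat w_t=\hat w_{t^-}+H_tY_t,\qquad\hat z_t=A_t\hat w_t.$$

For $t=0$ the terms of the parent are zero. The labels are used in no other way. Point $i$ is *charged* the squared norm of column $i$ of $A_t(H_t-H_{t^-})$.

**Action.** If some live point has total charge above $\gamma$, delete it without a prediction. Otherwise call the step *clean*. In a clean step, use linear programming to maximize $\langle u,\hat z_t\rangle$ over all $u$ in the range of $A_t$ with $\|u\|_1\le1$.

- If the maximum is below $\beta-\Delta$,  halt and return the points of weight 1.
- If not, the maximizer has $\|u\|_1=1$. Choose $i$ with probability $|u_i|$, predict $\mathrm{sgn}\,u_i$ for it, and delete it.

If the call never halts, it returns the empty set.

**Lemma 5** *The weights can be computed in time $\mathrm{poly}(m,b)$. At every step, all leverages are at most $2\lambda$ and at least $n/2$ weights equal 1. The total charge to all points is at most $\gamma n/16$.*

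The *transcript* consists of the vectors $Y_t$ and the points chosen.

**Lemma 6** *Let $\varphi\in[-1,1]$ be a function of the transcript up to $Y_t$. Suppose that $\varphi=0$ unless step $t$ is reached and the charge of $i$ through step $t$ is at most $\gamma$. If $\chi$ is a function of $(\omega_i,y_i)$ with $\mathbf E\chi=0$ and $\mathbf E|\chi|\le2$, then*

$$|\mathbf E[\varphi\chi]|=O(\kappa\,\mathbf E|\varphi|+m^{-6}).$$

**Lemma 7** *Peel$(S)$ has expected cost $O(\Lambda)$. With probability at least $1/2$, it either predicts at least $n/8$ points or returns at least $n/2$ points, all of which satisfy $|v_i^*|\le m^7$.*

**Proof:** If the call guesses, its expected cost is at most $\beta n\le\Delta n=O(\Lambda)$. So assume that it does not.

Since $H_tA_t$ is the identity, $\hat z_t=A_tH_tz+\sum_sA_tH_s\zeta_s$. Here $s$ ranges over $t$ and its at most $\ell$ ancestors. Because $c^t\le c^s$, each coordinate of $A_tH_s\zeta_s$ is no larger in absolute value than that of $A_sH_s\zeta_s$. Given the past, the latter coordinate is a centered Gaussian of variance at most $2\lambda$. Hence

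$$\mathbf E\max_t\|\hat z_t-A_tH_tz\|_\infty=O(\ell\sqrt{\lambda\log m})=O(\kappa).$$

Now consider any vectors $u^t$ with the following properties. Each is determined by the transcript up to $Y_t$, lies in the range of $A_t$, and has $\|u^t\|_1\le1$. Each is zero unless step $t$ is reached and is clean. Finally, $\sum_t\|u^t\|_1\le Q$ always, for some $Q\ge1$.

The matrix $A_tH_t$ is the orthogonal projection onto the range of $A_t$, so $\langle u^t,A_tH_tz\rangle=\langle u^t,z\rangle$. Applying Lemma 6 to each $u_i^t$ with $\chi=z_i-\bar y_i$, we obtain

$$\Big|\mathbf E\sum_t\langle u^t,\hat z_t-\bar y\rangle\Big|=O(\kappa Q).\tag{4}$$

The constant here does not depend on $C'$.

*Cost.* Let $u^t$ be the maximizer if step $t$ predicts, and zero otherwise. The expected cost is

$$\mathbf E\sum_{t,i}(1-\omega_i)\big(\beta|u_i^t|-\bar y_iu_i^t\big).$$

By Lemma 6 with $\chi=\omega_i-p$, replacing $1-\omega_i$ by $1-p$ changes this by $O(\kappa n)$. At a step that predicts,

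$$\beta-\langle u^t,\bar y\rangle\le\Delta+\langle u^t,\hat z_t-\bar y\rangle.$$

So (4), with $Q=n$, bounds the expected cost by $O(\kappa n)=O(\Lambda)$.

*Progress.* By Lemma 5, at most $n/16$ steps are not clean. A call that never halts therefore predicts at least $n/8$ points.

Let $w^*$ correspond to $v^*$ in Lemma 4. Then $\bar y_i\langle w^*,a_i\rangle\ge\beta|\langle w^*,a_i\rangle|-2m^4$ for each $i$. Say that a halt at step $t$ is *premature* if $\|A_tw^*\|_1\ge2m^6$. At a premature halt let $u^t=A_tw^*/\|A_tw^*\|_1$, and at all other steps let $u^t=0$.

At a premature halt we have $\langle u^t,\bar y\rangle\ge\beta-1/m$ but $\langle u^t,\hat z_t\rangle<\beta-\Delta$. By (4) with $Q=1$, a premature halt has probability $O(\kappa)/(\Delta-1/m)$, which is at most $1/2$ for large $C'$. At any other halt, each point of weight 1 satisfies $|v_i^*|\le2m^6+m^4\le m^7$. □

² To work with finite precision, use each $Y_t$ only after rounding its entries to multiples of $m^{-3}$. This changes each entry of $\hat z_t$ by less than $1/m$, which (4) absorbs. The rounded vectors, like all our other random choices, can be sampled in polynomial time to within total variation distance $2^{-m}$.

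### 5.4 Proof of Theorem 1

Consider line 5 of Figure 1, begun with a set $S$ on which $|v_i^*|\le2^{b'}$. By Lemma 3, at most $|S|/8$ points are set aside. The final set has expected size at most $(49/50)^T\Pi(S)\le|S|/8$. So in expectation three quarters of $S$ cease to be open.

For general $K$, this bound on $v^*$ always holds. For symmetric $K$ we first apply Lemma 7. In both cases, each of the $P$ iterations closes at least $1/16$ of the open points in expectation. The expected number of points left for line 6 is therefore at most 1. Note that the cost bounds in Lemmas 3 and 7 hold whether or not progress is made.

Let $E_i$ be the event that $\omega_i=0$ in all $N$ calls. It has probability $(1-p)^N\ge1/2$. The hypothesis runs the procedure with all bits of the new point set to 0, and it outputs that point's prediction. This amounts to conditioning on $E_i$, and it never requires the missing label.

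The position of the new point is uniform and independent of the pool. A prediction $\pi_i$ disagrees with a fresh label with probability $\eta+(\beta-\bar y_i\pi_i)/2$. The expected noisy error is therefore

$$\eta+\frac1{2m(1-p)^N}\,\mathbf E\sum_{i:\,E_i\text{ holds}}(\beta-\bar y_i\pi_i).$$

Later bits are independent of earlier predictions. So the points predicted in call $j$ contribute $(1-p)^{N-j}$ times the expected cost of that call. The whole expectation is thus at most

$$O(N\Lambda)+1=O(\rho m\,T^3\log^3m).$$

Since $T=O(b')$, both bounds follow. □

## 6 General Bounds on the Sample Complexity

We first return to the usual form of learning with classification noise, in which only a bound $\eta_b$ on the noise rate is known.

**Corollary 1** *Let $\varepsilon'=\varepsilon(1-2\eta_b)/8$, and suppose that the term added to $\eta$ in Theorem 1 is at most $\varepsilon'$ at size $m$. Then the pairs specified by $K$ can be learned under classification noise, with error $\varepsilon$ and confidence $1-\delta$, from*

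$$O\Big(m\log\frac2\delta+\frac{\log(1/(\delta\varepsilon'))}{\varepsilon(1-2\eta_b)^2}\Big)$$

*examples, in oracle time $\mathrm{poly}(m,b,1/\varepsilon',\log(1/\delta))$.*

**Proof:** As the noise bound in Theorem 1, try $\eta_b$ and every multiple of $\varepsilon'$ below it, all on the same sample. One of these values lies in $[\eta,\eta+\varepsilon']$. It gives expected error at most $2\varepsilon'/(1-2\eta)\le\varepsilon/4$.

Fix the coins of each hypothesis at random. By Markov's inequality, the hypothesis for this value has error at most $\varepsilon/2$ with probability at least $1/2$. Repeat on $O(\log(2/\delta))$ independent samples, and choose among all the results by hypothesis testing. □

**Corollary 2** *Each class below is learnable in polynomial time, under every distribution and with classification noise, from $\tilde O\big(s\log(1/\delta)/(\varepsilon^2(1-2\eta_b)^2)\big)$ examples. Under Massart noise, $\tilde O(s/\varepsilon^2)$ examples give expected noisy error $\eta+\varepsilon$.*

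1. *The $\theta$-of-$k$ functions over $d$ variables, with $s=k\theta\log 2d$; and conjunctions of $k$ literals, with $s=k\log 2d$.*
2. *Halfspaces over $\mathbb Q^d$, with $s=d$. The time, but not the sample size, depends polynomially on a given bound on the bit length of the examples.*
3. *Signs of functions $v_1+v_2$ with margin 1 on the support of $D$, where $v_1$ is any affine function of $d$ rational attributes and $v_2$ is a combination of $d'$ attributes in $[-1,1]$ whose coefficients have $\ell_1$ norm at most $W$. Here $s=d+W^2\log 2d'$, and the time depends on bit length as in item 2.*
4. *Signs of the entries of a $d\times d$ matrix that has trace norm at most $W$ and margin 1 on the support of $D$, with $s=W\sqrt d$.*

**Proof:** In each case we exhibit a specification with rate $O(\sqrt{s/m})$ and an efficient oracle. Item 1 is Lemma 1, where $b=O(\log m)$. The other three specifications are symmetric.

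For item 2, the domain is finite. So the inequalities $f(x)v(x)\ge1$ have an affine solution whose coefficients have polynomial bit length. Let $K$ consist of the affine functions whose coefficients lie in a box of that size. If $M$ is the orthogonal projection onto the affine functions on $S$, then $\langle\xi,v\rangle\le\|M\xi\|_2\sqrt m$ whenever $\|v\|_2^2\le m$. Also $\mathbf E\|M\xi\|_2^2\le d+1$.

For item 3, bound the coefficients of $v_1$ in the same way. Write

$$\langle\xi,v\rangle=\langle M\xi,v\rangle+\langle\xi,(I-M)v_2\rangle.$$

The first term is bounded as before. The supremum of the second has expectation $O(W\sqrt{m\log 2d'})$.

For item 4, the oracle computes a top singular pair. Following [26], call an entry *frequent* if it occurs in $S$ more than $j=m/(W\sqrt d)$ times. There are at most $m/j$ frequent entries, so by the argument for item 2 they contribute at most $m/\sqrt j$. The signs on the other entries sum to a matrix with independent subgaussian entries of variance proxy $j$. Its expected operator norm is $O(\sqrt{jd})$, so those entries contribute $O(W\sqrt{jd})$. Both contributions are $O(\sqrt{mW\sqrt d})$. □

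For symmetric specifications, the rate can be read from the quantity that governs noise-free learning. Let $V(t)$ be the size of the largest set on which $K$ realizes every sign pattern with margin $t$. Without noise, $\tilde O(V(1)/\varepsilon)$ examples suffice in principle [1].

**Corollary 3** *Fix $q\ge2$. Let $K$ be symmetric, with $V(t)\le d/t^q$ for all $t\le1$. Then the pairs specified by $K$ can be learned under classification noise, in oracle polynomial time, from $\tilde O\big(d\log(1/\delta)/(\varepsilon(1-2\eta_b))^q\big)$ examples.*

**Proof:** Suppose $K$ shatters a set about arbitrary levels. Half the difference of the functions realizing two opposite patterns lies in $K$, and such differences shatter the set about zero. So the fat-shattering dimension at scale $t$ is $O(d/t^q)$.

The functions in the definition of a rate are bounded by $\sqrt m$. After padding $S$ with zeros to $m$ coordinates, they have empirical $L_2$ norm at most 1. By the entropy bound, the logarithm of their covering number at scale $t$ is $O(dt^{-q}\log(m/t))$. Dudley's integral from $(d/m)^{1/q}$ to 1 then gives the rate $O((d/m)^{1/q}\log^{3/2}m)$. □

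The next theorem shows that Theorem 1 and Corollary 3 are tight, up to logarithmic factors, for learners that know $K$ only through its oracle.

**Theorem 3** *Fix $q\ge2$. Let $d\ge1$ and $m$ be such that $\varepsilon=(d/m)^{1/q}/4\le1/8$. There is a distribution over symmetric specifications $K$, with oracles and specified targets, having the following properties. Always $b=4$, $V(t)=O(d/t^q)$ for $t\le1$, and $K$ has rate $O(\varepsilon)$ at size $m$. Yet any learner that sees $m$ examples with classification noise $1/3$, and makes at most $Q$ oracle calls in learning and then classifying one point, has expected error at least $3\varepsilon-2Qe^{-2d}$.*

**Proof:** Let $D$ be uniform on a finite set so large that $m+1$ random points are distinct with probability at least $1-\varepsilon$. Put each point in a set $H$ independently with probability $4\varepsilon$, and let $f=2\cdot1_H-1$. Define

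$$B=\{v:\|v\|_\infty\le1,\ \|v\|_q^q\le d\},\qquad K_0=\{c\mathbf 1:|c|\le1\}+2B,\qquad K=3\,\mathrm{conv}(K_0\cup\{\pm1_H\}).$$

Then $f\in K$. By Hölder's inequality, the expected Rademacher supremum of $K$ on any $n$ points is $O(d^{1/q}n^{1-1/q})$. This gives the stated bounds on the rate and on $V$. The oracle returns the answer of a fixed oracle for $3K_0$ whenever that answer is valid for $K$.

Condition on the examples, the test point and the learner's coins, with all $m+1$ points distinct. The indicators $1_H(x)$ remain independent. Their means $\mu_x$ equal $4\varepsilon$ off the sample and lie in $[0,8\varepsilon]$ on it. Hence $\mu-4\varepsilon\mathbf 1\in B$.

Consider the run in which every call is answered by the oracle for $3K_0$. Its queries are fixed by our conditioning. Let $a$ be one of them. The set $B$ contains $\{v:\|v\|_\infty\le1,\ \|v\|_2^2\le d\}$. By (1), we may therefore write $a=a'+a''$ with $\|a'\|_1+\sqrt d\,\|a''\|_2\le\Phi_B(a)$.

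Applying Hoeffding's inequality to $a''$, we get $|\langle a,1_H-\mu\rangle|\le\Phi_B(a)$, except with probability $2e^{-2d}$. In that case

$$|\langle a,1_H\rangle|\le|\langle a,\mathbf 1\rangle|+2\Phi_B(a)=\Phi_{K_0}(a),$$

so the answer is valid for $K$.

The true run thus differs from this one with probability at most $2Qe^{-2d}$. In this run, the prediction is independent of whether the test point lies in $H$. It is therefore wrong with probability at least $4\varepsilon$. Since $4\varepsilon(1-\varepsilon)\ge3\varepsilon$, the theorem follows. □

## 7 Conclusions

A convex specification with an optimization oracle is enough for noise tolerance, and the number of examples is set by the functions of unit size in it. When the rate is $\sqrt{s/m}$ and the noise rate is constant, the sample size is nearly linear in $s$ and quadratic in $1/\varepsilon$. Theorem 3 shows that no efficient black-box simulation does substantially better.

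Our hypotheses are improper, and under Massart noise our guarantee is in expectation. For specifications that are not symmetric, we do not know whether the factor $b^3$ can be removed. Theorem 3 concerns oracle access only, so it does not settle the question in [3] of whether conjunctions themselves can be learned efficiently from a sample nearly linear in $1/\varepsilon$.

## A Appendix

### A.1 Proof of Lemma 4

We compute a barycentric spanner, as in [4]. Let $M=6m^3$. We maintain a basis of $\mathbb R^n$ whose members are of two kinds: vectors $Me_i$, and integer vectors within distance 1 of $K_S$ in the maximum norm. Initially all are of the first kind. Let $\psi_j(v)$ be the $j$th coefficient of $v$ in the current basis.

If $|\psi_j(Me_i)|>2$ for some $i$ and $j$, we replace member $j$ by $Me_i$. Otherwise $\|\psi_j\|_1\le2n/M\le1/2$ for all $j$. For each $j$ we then maximize $\psi_j$ over $K_S$ with precision $1/4$ and round the answer to an integer vector $v'$. If $\psi_j(v')>2$, we replace member $j$ by $v'$ and start the tests again.

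Each replacement at least doubles the absolute value of the determinant, so there are $\mathrm{poly}(m,b)$ of them. When none applies, symmetry gives $|\psi_j(v)|\le3$ for all $v\in K_S$.

Let the $r$ members of the second kind be the columns of a matrix $U$. Every $v\in K_S$ is within $3M$ of some $Uw$ with $\|w\|_\infty\le3$.

To bound $r$, suppose $r\ge1$, and let $I$ be the set of $r$ coordinates not used by members of the first kind. For $\xi\in\{-1,1\}^I$, the vector $M\xi$, extended by zeros, has coefficients at most $2r$ in absolute value. On $I$ it therefore equals some $Uw$ with $\|w\|_\infty\le2r$.

Replacing each column of $U$ by a nearby member of $K_S$ gives $u\in2r^2K_I$ with $\|u-M\xi\|_\infty\le2r^2\le M/3$. The vector $v=\frac3{4M}\sqrt{m/r}\;u$ then lies in $K_I$. It has $\|v\|_2^2\le m$ and $\langle\xi,v\rangle\ge\sqrt{rm}/2$. This holds for every $\xi$, so $r\le4\rho^2m$. If $r=0$, we take $U$ to be a single zero column and put $r=1$.

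Finally, let $a_i$ be row $i$ of $U$ plus $\epsilon(1,i,\dots,i^{r-1})$, where $\epsilon=1/(n^{r^2}+1)$. Each $r\times r$ minor is an integer polynomial in $\epsilon$. Its leading coefficient is a nonzero Vandermonde determinant of absolute value at most $n^{r^2}$. By the rational root theorem, our $\epsilon$ is not a root. The approximation error is now at most $3M+3r\le m^4$. □

### A.2 Proof of Lemma 5

At least $3n/4\ge r$ points always have positive weight. So $\Sigma=A^\top A$ is nonsingular, and the leverages sum to $r$.

Lowering a weight lowers $\Sigma$ in the semidefinite order, and hence does not lower any other point's leverage. Let $\lambda_j=(1+j/\ell)\lambda\le2\lambda$ be the threshold at depth $j$. Just after a point's weight is reduced at depth $j$, its leverage is at least

$$\Big(1-\frac1{4\ell}\Big)\lambda_j\ \ge\ \lambda_j-\frac\lambda{2\ell}\ \ge\ \frac\lambda2.\tag{5}$$

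Follow the weights along the path from 0 to $t$. By (5), every live point whose weight has been reduced has leverage at least $\lambda/2$. There are thus at most $2r/\lambda=n/8$ such points at any moment, and more than $n/2$ weights equal 1.

By the Cauchy–Binet formula and general position, it follows that $\det\Sigma\ge2^{-\mathrm{poly}(m,b)}$ throughout. Initially $\det\Sigma\le2^{\mathrm{poly}(m,b)}$, and each reduction multiplies it by at most $1-\lambda/(8\ell)$. So there are polynomially many reductions on each path, and the weights have polynomial bit length.

Now let $t>0$ have depth $j$, and let $k=t-t^-$ be the number of points deleted since its parent. These points had total leverage at most $2\lambda k$ under $c^{t^-}$, and the other points gain exactly this total. No surviving point loses leverage. By (5), each point reduced in forming $c^t$ gains at least $\lambda_j-\lambda/(2\ell)-\lambda_{j-1}=\lambda/(2\ell)$. So at most $4\ell k$ points are reduced, and $c^t$ differs from $c^{t^-}$ in at most $5\ell k$ places.

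Let unprimed quantities refer to $t^-$ and primed ones to $t$. Since $\Sigma'\preceq\Sigma$, the charge to point $i$ at step $t$ is

$$\tau_i'-2c_ic_i'\,a_i^\top\Sigma^{-1}a_i+c_i^2\,a_i^\top\Sigma^{-1}\Sigma'\Sigma^{-1}a_i\ \le\ \tau_i'+\tau_i-2c_ic_i'\,a_i^\top\Sigma^{-1}a_i.$$

The right side equals $\tau_i'-\tau_i$ if the weight is unchanged. It is at most $\tau_i'-\tau_i+4\lambda$ otherwise. The differences $\tau_i'-\tau_i$ sum to zero, so step $t$ charges at most $20\lambda\ell k$ in all.

Step 0 charges $r$, and $\sum_t(t-t^-)\le\ell n/4$. The total charge is therefore at most

$$r+5\lambda\ell^2n\le81r\ell^2=\gamma n/16.\qquad\square$$

### A.3 Proof of Lemma 6

Fix $z_j$ for all $j\ne i$, and let $\mathbf E_a$ denote expectation when $z_i=a$, where $|a|\le1/p$. Let $q_s$ be column $i$ of $A_s(H_s-H_{s^-})$. It is determined by the transcript before $Y_s$.

Relative to $z_i=0$, the only effect of $z_i=a$ is to shift the conditional mean of each $Y_s$ by $aq_s$. Replace $q_s$ by zero from the first step at which the charge of $i$ exceeds $\gamma$, and also after a halt. Wherever $\varphi\ne0$, the likelihood ratio of the transcript up to $Y_t$ is then

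$$Z=\exp\Big(aM-\frac{a^2}2\sum_{s\le t}\|q_s\|_2^2\Big),\qquad M=\sum_{s\le t}\langle q_s,\zeta_s\rangle,$$

where the $\zeta_s$ are the noise vectors of the run with $z_i=0$.

Since $\sum_s\|q_s\|_2^2\le\gamma$, we have $\mathbf E_0e^{xM}\le e^{x^2\gamma/2}$ for all real $x$. It follows that $\mathbf E_0Z^2\le e^2$. It also follows that $|M|\le5\sqrt{\gamma\ln m}$, except with probability $2m^{-12}$. When this bound on $M$ holds, $|Z-1|=O(\kappa)$. Applying Cauchy–Schwarz on the exceptional event, we get

$$|\mathbf E_a\varphi-\mathbf E_0\varphi|=|\mathbf E_0[\varphi(Z-1)]|=O(\kappa\,\mathbf E_0|\varphi|+m^{-6}).$$

Now $z_i=0$ with probability at least $1/2$, so $\mathbf E_0|\varphi|\le2\mathbf E|\varphi|$. Since $\mathbf E\chi=0$, we have

$$\mathbf E[\varphi\chi]=\mathbf E\big[\chi\,(\mathbf E_{z_i}\varphi-\mathbf E_0\varphi)\big].$$

Averaging over the other $z_j$ completes the proof. □

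## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2, 1988.

[3] J. Aslam and S. Decatur. Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *Journal of Computer and System Sciences*, 56, 1998.

[4] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

[5] P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

[6] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[7] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

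[8] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. In *NIPS*, 2011.

[9] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14, 2011.

[10] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024. arXiv:2501.09851.

[11] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015. arXiv:1408.5099.

[12] T. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

[13] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*, 2023. arXiv:2306.16352.

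[14] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019. arXiv:1906.10075.

[15] I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *NeurIPS*, 2021. arXiv:2107.05582.

[16] I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In *NeurIPS*, 2024. arXiv:2501.09691.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[18] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[19] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[20] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

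[21] A. Itai, A. Konheim, and M. Rodeh. A sparse table implementation of priority queues. In *ICALP*, 1981.

[22] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

[23] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[24] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[25] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

[26] O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: Learning, bounding, and transducing. *Journal of Machine Learning Research*, 15, 2014.

[27] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108, 1990.
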